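# At Small β, an Arbitrarily Small Fraction of the Images Can Dictate What an Optimal β-VAE Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard account of disentanglement in β-VAEs is local: the latent axes follow the local principal directions of the data, and in favorable datasets these are the generating factors. We show that, for global optima at small β, this account tolerates no exceptional set of positive probability. Take a smooth, non-degenerate dataset whose $d\ge2$ independent factors act in exactly orthogonal directions, and pad its images with $O(d^3)$ blank pixels. Choose any target representation with the law of the prior, however entangled. We change **at most an ε-fraction of the images, each by at most ε**, and keep all factors. For all sufficiently small β, **every nearly optimal β-VAE with $d$ latents then learns the target up to error ε** and a signed permutation. The same holds with a bounded total-correlation weight. The theorem concerns the exact population loss over all measurable encoders and decoders, and the range of β depends on the modification. It follows that no sample of fixed size, even with factor labels, can decide in general whether the small-β optimum is disentangled.

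## 1 Introduction

Variational autoencoders (Kingma and Welling, 2014), and β-VAEs in particular (Higgins et al., 2017), often assign separate latent coordinates to separate generating factors. The data distribution alone does not determine those factors (Locatello et al., 2019), so some bias must be responsible.

Zietlow, Rolínek and Martius (2021) located this bias in the local variance of the data. In their account, a VAE performs a nonlinear version of PCA, and it succeeds on benchmarks because the local principal directions there agree with the factors. They supported this with a theorem about linear models and with an experiment: a faint learned pattern, added to every image, sharply lowers disentanglement scores. They closed by asking whether real data possess the favorable local structure.

Real data can at best have such a structure at *most* points. The question therefore presupposes that this would be enough. If the factors are exactly the local principal directions around 99.9% of the images, must an optimal β-VAE approximately recover them?

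We prove that at small β the answer is no, in the strongest sense. **The remaining 0.1% can force any representation whatsoever.** We start from a smooth dataset with orthogonally acting factors, and write a small signal into a few blank pixels of a small fraction of the images. Around all other images, the data, their labels and their local structure stay exactly as they were. Yet once β is small enough, every near-minimizer of the population loss with the correct number of latents is close to a target chosen in advance.

The proof identifies a bias that is global. At small β, an optimal encoder cannot afford to tear the data manifold, even where there are few data. A thin network of rare images therefore controls how the common images are arranged in latent space. The main difficulty is to exclude every competing encoder, including those that treat the rare images badly in order to keep the true factors elsewhere.

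## 2 Related work

**Impossibility and identifiability.** Hyvärinen and Pajunen (1999) and Locatello et al. (2019) give many factorizations of one data distribution, without saying which one a VAE prefers. Restricting the generator can reduce the ambiguity. Examples are local isometry (Horan et al., 2021) and orthogonal Jacobian columns (Gresele et al., 2021; Buchholz et al., 2022). Simon et al. (2026) obtain identifiability for analytic orthogonal generators under further conditions. Buchholz and Schölkopf (2024) prove robustness for generators close to local isometries. These results are compatible with ours, because the Jacobian of our modification is large on the small set where it acts.

**Mechanisms inside VAEs.** The link to PCA is due to Rolínek et al. (2019), Lucas et al. (2019) and Zietlow et al. (2021). Kumar and Poole (2020) and Allen (2024) relate diagonal posteriors to the derivatives of the decoder. Reizinger et al. (2022) show that, for smooth decoders, the small-noise limit of the objective penalizes non-orthogonal Jacobians. That penalty is an average of a pointwise quantity, and it does not see tears. We must work at a finer order in β and without any regularity of the model. The closest precursor of our theorem is the experiment of Zietlow et al., which alters all images and favors an entangled solution found by earlier training.

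**Borrowed tools.** Passing from local rigidity to Sobolev compactness is the strategy of Friesecke, James and Müller (2002). Our rigidity lemma is a quantitative relative of the description of tight VAEs by Shekhovtsov et al. (2022). Smooth realizations of cube permutations go back to Anosov and Katok (1970); see also Brenier and Gangbo (2003). We use the embedding theorem of Nash (1956) and the oscillating test functions of homogenization (Allaire, 1992). Buchholz et al. (2022) exploited the wave-equation structure of linearized orthogonality, which also underlies our Proposition 3.

## 3 Background

### 3.1 Datasets with Aligned Factors

Let $\gamma$ denote the standard Gaussian law on $\mathbb R^d$, and also its density. Let $\Phi:\mathbb R^d\to(0,1)^d$ apply the Gaussian distribution function to each coordinate. We parametrize the independent factors as $W\sim\gamma$, and an image is $g(W)\in\mathbb R^n$. The *metric* of $g$ is $G=Dg^\top Dg$, and we write $H=G^{1/2}$.

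We call $g$ **aligned** if

- it is smooth, with bounded derivatives of each order $\ge1$;
- $|g(w)-g(w')|\ge c\,|\Phi(w)-\Phi(w')|$ for some $c>0$;
- $G$ is diagonal everywhere.

The last condition says that the factors move the image along local principal directions. Injective linear maps with orthogonal columns are aligned. So is $g_0\circ\Phi$ for every smooth embedding $g_0$ of the closed cube with orthogonal Jacobian columns. This covers uniformly distributed factors and bounded pixel values.

A **representation** is a measurable map $T:\mathbb R^d\to\mathbb R^d$ with $T(W)\sim\gamma$. We compare an encoder mean $\mu$ with it through
$$\operatorname{dist}(\mu,T)=\min_{\Pi}\|\mu-\Pi T\|_{L^2(\gamma)},$$
where $\Pi$ runs over signed permutation matrices.

### 3.2 The Objective

A *model* consists of measurable maps $\mu:\mathbb R^d\to\mathbb R^d$ and $s:\mathbb R^d\to(0,\infty)^d$, and a measurable decoder $f$ from $\mathbb R^d$ to image space. All our generators are injective, so writing the encoder as a function of $w$ loses nothing. Put $q_w=\mathcal N(\mu(w),\operatorname{diag}s(w)^2)$ and $Z=\mu(W)+s(W)\odot\zeta$, with independent $\zeta\sim\gamma$. The β-VAE loss, divided by β, is
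$$\mathcal L=\frac1\beta\,\mathbb E|f(Z)-g(W)|^2+\mathbb E\,\mathrm{KL}(q_W\|\gamma).$$

Let $K\ge1$. A model is **$K$-optimal** if
$$\mathcal L+\mathcal R\le\inf(\mathcal L+\mathcal R)+K\beta$$
for some penalty functional $\mathcal R$ satisfying $0\le\mathcal R\le K\cdot\mathrm{KL}(\operatorname{law}Z\,\|\,\gamma)$ on all models.

The choice $\mathcal R=0$ gives the β-VAE. Total correlation is at most $\mathrm{KL}(\operatorname{law}Z\|\gamma)$. The definition therefore also covers the exact objectives of FactorVAE (Kim and Mnih, 2018) and β-TCVAE (Chen et al., 2018), with squared error and additional total-correlation weight at most $K$.

## 4 Methods

We state the theorem and then describe its three ingredients. Proofs are in the supplementary material.

### 4.1 Control by a Small Fraction of the Data

**Theorem 1.** *Let $d\ge2$ and $p=d(3d^2+12d+4)$. Let $g$ be aligned, $T$ a representation, $\varepsilon\in(0,1)$ and $K\ge1$. There are a smooth map $m:\mathbb R^d\to\mathbb R^p$ and a number $\beta_0>0$ such that:*

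1. *$m=0$ on an open set of probability at least $1-\varepsilon$;*
2. *$|m|\le\varepsilon$ everywhere, in Euclidean norm;*
3. *for every $\beta<\beta_0$, every $K$-optimal model for the generator $\tilde g=(g,m)$ satisfies $\operatorname{dist}(\mu,T)\le\varepsilon$.*

The unmodified dataset is $(g,0)$. The number of blank pixels does not depend on $g$, $T$ or $\varepsilon$. One modification serves all small β and all the objectives above.

### 4.2 Optimal Encoders Do Not Tear

Write $\beta=2\sigma^2$. Call a generator **regular** if it is smooth, has bounded derivatives of each order $\ge1$, and satisfies
$$|g(w)-g(w')|\ge c\min\{|w-w'|,\ (1+|w|+|w'|)^{-2}\}.\tag{1}$$
Then $\Gamma^{-1}I\le G\le\Gamma I$ for some $\Gamma$. Section A.1 defines a baseline $\mathcal L^0$ that depends only on $g$ and $\sigma$. The *excess* of a model is $\Delta=\mathcal L-\mathcal L^0$.

**Proposition 1.** *If $g$ is regular and $G$ is diagonal, then for small $\sigma$ some model has $\Delta\le C(d,\Gamma)\,(1+\mathbb E|\nabla G(W)|^2)\,\sigma^2$.*

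An excess of this order forces a great deal of structure. A **chart** of $G$ is a triple $(z,\tau,R)$ of maps on $\mathbb R^d$ with the following properties. The map $z\in W^{1,1}_{\rm loc}$ is a representation. The maps $\tau$ and $R$ lie in $W^{1,2}_{\rm loc}$, with values in $\mathbb R^d$ and $O(d)$. Almost everywhere,
$$Dz=\operatorname{diag}(e^{\tau})\,R\,H,\qquad \gamma(z(w))\,|\det Dz(w)|=\gamma(w).\tag{2}$$
Here $R$ describes the local latent axes, and $\sigma e^{\tau}$ corresponds to the posterior standard deviations.

**Proposition 2.** *Let $g$ be regular. Take models along a sequence $\sigma\to0$ with $\limsup\Delta/\sigma^2\le\bar K<\infty$. Along a subsequence, $\mu\to z$ in $L^2(\gamma)$ for a chart $(z,\tau,R)$ of $G$. For every cube $\Omega$,*
$$\int_\Omega|\nabla\tau|^2\le C(d,\Gamma,\Omega)\,\bar K .$$

The constants in both propositions are independent of how the manifold curves in pixel space. This matters because our modifications curve it very strongly.

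### 4.3 Rearranging the Data through Thin Walls

We cut the factor space into small cells separated by thin walls. The target is approximated by a smooth measure-preserving map $S$ that shuffles the cells and does all its twisting inside the walls. In the coordinates $y=S(w)$, the metric is still diagonal inside the cells. The blank pixels let us make it diagonal in the walls as well. By Proposition 1, $S$ then has excess $O(\beta)$.

### 4.4 Locking the Axes

Making the target cheap is not sufficient, since other charts might be cheaper. We exclude them by adding a fine texture to the metric in the walls. The texture has bounded cost for the intended axes, while all other axes become unaffordable as it is refined.

**Proposition 3.** *Let $d\ge2$. Let $G_0$ be a smooth, diagonal, uniformly positive metric that is bounded together with its derivatives. Let $U$ be bounded and open, and let $\psi_0\in C_c^\infty$ equal $1$ on $U$. There are smooth diagonal metrics $G_k$, equal to $G_0$ off $\operatorname{supp}\psi_0$, such that:*

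1. *$G_k\to G_0$ uniformly and $\sup_k\mathbb E|\nabla G_k(W)|^2<\infty$.*
2. *Suppose $(z_k,\tau_k,R_k)$ are charts of $G_k$ with $\nabla\tau_k$ bounded in $L^2$ on every cube. Then a subsequence of $z_k$ converges in $L^2(\gamma)$ to a map $z$, where $(z,\tau,R)$ is a chart of $G_0$ and $R$ is a signed permutation almost everywhere on $U$.*

Locked axes determine the encoder on the walls, up to a small affine error. Measure preservation then traps each untouched cell in the hole that its walls leave in latent space.

## 5 Consequences

### 5.1 Even Linear Gaussian Data Are Affected

**Corollary 1.** *Let $d\ge2$ and $g(w)=Mw$, where $M$ has orthogonal columns of distinct positive lengths. On the clean data $(g,0)$, models with $\mathcal L\le\inf\mathcal L+o(\beta)$ satisfy $\operatorname{dist}(\mu,\mathrm{id})\to0$ as $\beta\to0$. After the modification of Theorem 1, such models satisfy $\operatorname{dist}(\mu,T)\le\varepsilon$ for small β.*

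The modification changes the covariance matrix by $O(\varepsilon)$, so PCA still approximately finds the factors. Local PCA finds them exactly on a set of probability $1-\varepsilon$. **The optimal β-VAE need follow neither.**

### 5.2 The Optimum Cannot Be Inferred from a Sample

**Corollary 2.** *Fix $g,T,K,\varepsilon$ as in Theorem 1 and a sample size $n_0$. There are two modifications of $(g,0)$ with the following properties. For small β, all $K$-optimal models are within $\varepsilon$ of the true factors on the first, and within $\varepsilon$ of $T$ on the second. For every test between the two based on $n_0$ independent labeled pairs $(W,\tilde g(W))$, the two error probabilities sum to at least $1-\varepsilon$.*

This uses the sparsity of the modification. A pattern added to every image, however faint, can be detected from one exact sample.

### 5.3 Dependence on β

The bound $\beta_0$ has to depend on $\varepsilon$. A model may ignore the new pixels at a cost of at most $\mathbb E|m|^2/\beta\le\varepsilon^3/\beta$. A minimizer for the clean data therefore stays $K$-optimal as long as $K\beta^2\ge\varepsilon^3$. Our proof uses compactness and gives no explicit lower bound on $\beta_0$.

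## 6 Conclusion

For the global optimum of a β-VAE at small β, favorable local variance on almost all of the data guarantees nothing. Given a few blank pixels, any representation can be enforced from an arbitrarily rare part of the dataset. An explanation of disentanglement through these optima needs assumptions that reach the rarest images. An explanation that tolerates rare exceptions must use something more, such as a lower bound on β, limited capacity, or the training dynamics. Our theorem makes no claim about gradient training or about models with temporal supervision. The smallest fraction of images that suffices at a given β remains unknown.

---

# Supplementary Material

## A Proofs

### A.1 The Formal Setting

Let $g$ be regular and $\ell=\log(1/\sigma)$. Constants may depend on $g$ unless stated otherwise. A quantity is *negligible* if it is $O(\sigma^j)$ for every $j$. Lemmas 1–5 are collected in Section A.7.

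Lemma 1 supplies a bounded function $\kappa$ and a bounded normal vector field $\mathbf h$, which account for curvature in pixel space. Define
$$k_\sigma(w,x)=\begin{cases}(2\pi\sigma^2)^{-d/2}\,e^{-|g(w)-x|^2/2\sigma^2-\sigma^2\kappa(w)}\det H(w),&|w|\le\ell,\\ \gamma(w),&|w|>\ell,\end{cases}$$
and $I_\sigma(x)=\int k_\sigma(w,x)\,dw$. Lemma 1 gives $I_\sigma\le1+C\sigma^3$. The baseline is
$$\mathcal L^0=\mathbb E\big[-\log\gamma(W)+\log\det H(W)-\sigma^2\kappa(W)\big]-\tfrac d2\log(2\pi\sigma^2).$$

For a model of finite loss put
$$P(w,z)=\gamma(w)q_w(z),\qquad Q(w,z)=\gamma(z)k_\sigma(w,f(z)),\qquad\rho=\log(P/Q).$$
Expanding the logarithm gives
$$\Delta=\mathbb E_P\rho+\mathbb E\Big[\mathbf 1_{|W|>\ell}\frac{|f(Z)-g(W)|^2}{2\sigma^2}\Big]+\text{negligible},\tag{3}$$
where the last term does not depend on the model.

Let $|Q|$ be the total mass of $Q$, and let $\Theta(t)=t+e^{-t}-1$. Since $\Theta(t)\ge(1-e^{-t/2})^2$,
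$$\int(\sqrt P-\sqrt Q)^2\le\mathbb E_P\Theta(\rho)=\mathbb E_P\rho+|Q|-1\le\Delta+C\sigma^3.\tag{4}$$
The $z$-marginal of $Q$ is $\gamma(z)I_\sigma(f(z))$, so the log-sum inequality gives
$$\mathrm{KL}(\operatorname{law}Z\|\gamma)\le\Delta+C\sigma^3.\tag{5}$$

### A.2 Proof of Theorem 1

We use twice the following consequence of uniform integrability: two standard Gaussian vectors whose images under $\Phi$ are close in probability are close in $L^2$.

**Step 1: The tails.** Choose $b$ with $\gamma((-b,b)^d)\ge1-\varepsilon/2$. Take smooth functions $\alpha,\chi$ on $\mathbb R$ that are bounded by $1$ and vanish on $[-b,b]$. Let $\alpha$ be nondecreasing, and for large $|t|$ let $\alpha(t)=\operatorname{sign}t-1/t$ and $\chi(t)=1$. Put
$$\mathbf c(t)=\tfrac{\varepsilon}{4d}\big(\alpha(t),\chi(t)\cos t,\chi(t)\sin t\big),\qquad g^+(w)=\big(g(w),\mathbf c(w_1),\dots,\mathbf c(w_d)\big).$$
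The curve $(\Phi,\mathbf c)$ has speed bounded below and bounded second derivative. Also $(\Phi+\alpha)'(t)\ge c(1+|t|)^{-2}$. The first fact separates nearby points and the second separates all others, so $g^+$ satisfies (1). It is thus regular, and its metric is still diagonal. This step uses $3d$ pixels and amplitude at most $\varepsilon/2$.

**Step 2: A smooth shuffle.** Divide $(0,1)^d$ into $N^d$ equal cells. The map $\hat T=\Phi\circ T\circ\Phi^{-1}$ can be approximated in measure by maps $\pi$ that permute the cells by translations, with $N$ arbitrarily large (Brenier and Gangbo, 2003).

We recall the argument. On a coarse grid, the masses that $\hat T$ carries from one cell to another form a multiple of a doubly stochastic matrix. A rational doubly stochastic approximation of that matrix is realized by permuting finer cells. The laws of $(u,\pi(u))$ then converge weakly to that of $(u,\hat T(u))$, which implies convergence in measure by Lusin's theorem.

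By changing $\pi$ on a set of measure $O(d/N)$, we may assume that it fixes the cells outside $\Omega_N=(1/N,1-1/N)^d$. For $0<a<1/(6N)$ define
$$J_a=\bigcup_{j=1}^{N-1}(j/N-a,\ j/N+a),\qquad\mathcal W_a=\{u:\ u_i\in J_a\text{ for some }i\}.$$
The components of $\Omega_N\setminus\mathcal W_a$ are disjoint closed cubes, which we call *cores*.

Since $d\ge2$, the disc theorem (Hirsch, 1976, Ch. 8) gives a diffeomorphism, compactly supported in $\Omega_N$, that agrees with $\pi$ near every core. Its Jacobian minus $1$ has integral zero and compact support in the connected open set $\Omega_N\cap\mathcal W_a$. Moser's (1965) argument corrects the Jacobian to $1$ by a diffeomorphism compactly supported in that set. Call the resulting volume-preserving map $\hat S$, and put $S=\Phi^{-1}\circ\hat S\circ\Phi$.

We take $N$ large, also for the needs of Step 5, and then $a$ small, so that
$$\|S-T\|_{L^2(\gamma)}\le\varepsilon/3,\qquad|\mathcal W_{3a}|\le6adN\le\varepsilon/2.$$

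**Step 3: The modified generators.** We now work in the coordinates $y=S(w)$, which again have law $\gamma$. The generator $g'=g^+\circ S^{-1}$ is regular, because $S$ is the identity outside a compact set. Near every point outside $\Phi^{-1}(\Omega_N\cap\mathcal W_a)$, the map $S^{-1}$ acts coordinatewise. Hence the metric $G'$ of $g'$ is diagonal outside a compact subset of $\Phi^{-1}(\mathcal W_a)$. Let $O$ be minus its off-diagonal part.

Put
$$\hat U=\mathcal W_a\cap(1/N-a,\ 1-1/N+a)^d,\qquad U=\Phi^{-1}(\hat U).$$
The set $U$ is bounded, open and connected. Choose $\psi_0\in C_c^\infty(\Phi^{-1}(\mathcal W_{2a}))$ equal to $1$ on $U$.

Let $D$ be the diagonal field of Lemma 5. The metric $G_0=G'+O+D$ is diagonal, and Proposition 3 provides metrics $G_k$. For large $k$, Lemma 5 with $X=G_k-G_0$ gives a map $m_k$ such that $(g',m_k)$ is regular with metric $G_k$.

In the original coordinates this generator is $\tilde g_k=(g^+,m_k\circ S)$. It uses $3d+d(3d^2+12d+1)=p$ new pixels and satisfies claims 1 and 2. We show that some $k$ satisfies claim 3.

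**Step 4: Passing to a chart.** By Proposition 1, the $k$-th generator admits a model with $\Delta\le K_1\sigma^2$ for small $\sigma$, where $K_1$ does not depend on $k$. Comparing with this model and using (5), every $K$-optimal model has
$$\Delta\le\big((1+K)K_1+2K+o(1)\big)\sigma^2.$$

Suppose claim 3 fails for all large $k$. For each such $k$, apply Proposition 2 to a sequence of counterexamples with $\sigma\to0$. This gives charts $(z_k,\tau_k,R_k)$ of $G_k$ with $\operatorname{dist}(z_k\circ S,T)\ge\varepsilon$. On every cube, $\nabla\tau_k$ is bounded in $L^2$ uniformly in $k$.

Proposition 3 now gives a chart $(z,\tau,R)$ of $G_0$ with
$$\operatorname{dist}(z\circ S,T)\ge\varepsilon,\tag{6}$$
such that $R$ is a signed permutation almost everywhere on $U$. A finitely valued Sobolev map on a connected open set is constant. After applying a signed permutation to $z$, we may therefore assume that $Dz$ is diagonal and positive on $U$.

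**Step 5: From the walls to the cores.** The map $\hat z=\Phi\circ z\circ\Phi^{-1}$ lies in $W^{1,1}_{\rm loc}$ and preserves Lebesgue measure. On each box in $\hat U$, we have $\hat z_i=\varphi_i(u_i)$, and (2) gives $\prod_i\varphi_i'(u_i)=1$. Each $\varphi_i'$ is thus constant. So $\hat z$ agrees on $\hat U$ with a single affine map $A$, whose linear part is diagonal and positive with determinant $1$.

Every coordinate projection of $\hat U$ contains $[1/N,1-1/N]$, and $A(\hat U)\subset[0,1]^d$. The slopes of $A$ are therefore at most $(1-2/N)^{-1}$. Their product is $1$, so they equal $1+O(1/N)$, and the offsets are $O(1/N)$. These constants depend only on $d$.

The set $\hat U$ is mapped onto $A(\hat U)$, which has the same measure. Measure preservation gives
$$A^{-1}\hat z(u)\notin\hat U\quad\text{for almost every }u\notin\hat U.\tag{7}$$

Let $\mathcal C$ be a core with center $u_0$ and half-side $r$. The shell $r<|u-u_0|_\infty<r+2a$ lies in $\hat U$. On the cube $|u-u_0|_\infty<r+a$, consider the Sobolev function $F=|A^{-1}\hat z-u_0|_\infty$. Off $\mathcal C$ it takes values in $(r,r+a)$. On $\mathcal C$ it avoids $(r,r+2a)$, by (7).

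The truncation of $F$ to $[r+a,r+2a]$ thus takes at most two values, and is constant. Hence $F\le r+a=1/(2N)$ almost everywhere on $\mathcal C$.

It follows that $|\hat z(u)-u|\le C(d)/N$ almost everywhere on $\Omega_N$. For $N$ large in terms of $d$ and $\varepsilon$, this gives $\|z-\mathrm{id}\|_{L^2(\gamma)}\le\varepsilon/3$. Then $\|z\circ S-T\|_{L^2(\gamma)}\le2\varepsilon/3$, contradicting (6). ∎

### A.3 Proof of Proposition 1

Write $H=\operatorname{diag}(h_i)$. Take $\mu(w)=w$, $s_i=\sigma/h_i$ and $f=g+\sigma^2\mathbf h$. For $|w|\le\ell$,
$$\rho=\tfrac12(|Z|^2-|w|^2)-\tfrac12|\zeta|^2+\frac{|f(Z)-g(w)|^2}{2\sigma^2}+\sigma^2\kappa(w).$$
Let $\mathcal E=\{|w|\le\ell,\ |\zeta|\le\ell\}$. Since $\mathbf h$ is normal, Taylor expansion gives $\rho=\sigma\rho_1+O(\sigma^2\ell^4)$ on $\mathcal E$, where
$$\rho_1=\sum_i\frac{w_i\zeta_i}{h_i}+\frac12\sum_{i,j}\frac{\partial_jh_i}{h_ih_j}\,\zeta_i^2\zeta_j.$$

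Everywhere $|\rho|\le C(\ell+|w|^2+|\zeta|^2)$, so $\mathbb E_P[|\rho|\mathbf 1_{\mathcal E^c}]$ is negligible. The mass $Q(\mathcal E^c)$ is negligible too. This is clear for the parts $|w|>\ell$ and $|z|>\ell$, and on the remainder (1) gives $|f(z)-g(w)|\ge c\sigma\ell$. Since $\Theta(\rho)\le|\rho|+e^{-\rho}$, we obtain
$$\mathbb E_P\Theta(\rho)=\tfrac12\sigma^2\,\mathbb E\rho_1^2+o(\sigma^2).$$

Lemma 1(b) gives $|Q|\ge1-C\sigma^3$, and the tail term in (3) is negligible for this model. So $\Delta\le\frac12\sigma^2\mathbb E\rho_1^2+o(\sigma^2)$. Finally, $\mathbb E\rho_1^2\le C(d,\Gamma)(1+\mathbb E|\nabla G|^2)$. ∎

### A.4 Proof of Proposition 2

We pass to subsequences freely, and diagonally over an exhausting sequence of cubes $\Omega$. The symbol $C_0$ denotes constants depending only on $d$, $\Gamma$ and $\Omega$.

**Step 1: Global estimates.** By (4), we have $\|P-Q\|_1\to0$ and $\rho\to0$ in $P$-probability. By (5) and Talagrand's (1996) inequality $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$, the law of $Z$ tends to $\gamma$ and
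$$\mathbb E|\mu|^2+\mathbb E|s|^2=\mathbb E|Z|^2\to d.\tag{8}$$

Since $|Q|\to1$, we have $I_\sigma(f(z))\to1$ in $\gamma$-probability. Let $\mathbf r=f(z)-g(w)$, and let $\mathbf r^\perp$ be its component normal to the manifold at $g(w)$. Lemma 1(c,d) gives
$$\int_{|w|\le\ell}\big(|\mathbf r^\perp|^2+\sigma^2|\mathbf r|^2+|\mathbf r|^4\big)\,dQ=o(\sigma^2).\tag{9}$$
It also shows that $|\mathbf r|^2/\sigma^2$ converges in law to $\chi^2_d$ under $Q$, and hence under $P$.

**Step 2: Localization.** For a grid point $v\in\sigma\mathbb Z^d$ whose cell meets $\Omega$, use the tangent coordinates
$$x=H(v)^{-1}Dg(v)^\top\frac{g(w)-g(v)}\sigma=H(v)\frac{w-v}\sigma+O(\sigma).$$
Choose a centered ball $B$, depending only on $d$ and $\Gamma$, so that the patch $\{x\in B\}$ contains $\{|w-v|_\infty\le2\sigma\}$.

Let $f_\perp(z)$ be the component of $f(z)-g(v)$ normal at $g(v)$. On the patch, the normal component of $g(w)-g(v)$ is $O(\sigma^2)$. Also, $\log\det H-\log\gamma$ is affine in $x$ up to $O(\sigma^2)$. Therefore
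$$\frac{Q(w,z)}{\gamma(w)}=\pi_v(z)\exp\big(x\cdot F_v(z)-\tfrac12|x|^2+\mathrm{err}\big)$$
for some functions $\pi_v,F_v$, where
$$|\mathrm{err}|\le C(\sigma^2+|f_\perp|)\le C(\sigma^2+|\mathbf r^\perp|+\sigma|\mathbf r|).$$

Define $b_x(z)^2$ by dropping err when $|f(z)-g(v)|\le1$, and as $0$ otherwise. Put $\delta_v^2=\int_B\|\sqrt{q_w}-b_x\|_{L^2(dz)}^2\,dx$. In both cases,
$$\big(b_x-\sqrt{Q/\gamma(w)}\big)^2\le C\big(\sigma^4+|\mathbf r^\perp|^2+\sigma^2|\mathbf r|^2+|\mathbf r|^4\big)\,Q/\gamma(w).$$
The patches have bounded overlap, so (4) and (9) give
$$\sum_v\sigma^d\delta_v^2\le C_0\bar K\sigma^2+o(\sigma^2).\tag{10}$$

**Step 3: Neighboring patches.** Lemma 2 gives parameters $\mu_v$, $s_v=\sigma e^{\tau_v}$ and $R_v$ for each patch. Call an edge $(v,v')$ with $v'=v+\sigma e_l$ *good* if $\delta:=\delta_v+\delta_{v'}$ is below a small constant. By (10), only $O(\sigma^{2-d})$ edges are bad.

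For a good edge, Chebyshev's inequality shows that both approximations of Lemma 2 hold with error $C_0\delta$ on at least half of $v+\sigma[0,1]^d$. An affine function that is small on half of the unit cube has comparably small coefficients. Hence
$$|\tau_{v'}-\tau_v|\le C_0\delta,\qquad|R_{v'}-R_v|+\Big|\frac{\mu_{v'}-\mu_v}{s_v}-R_vH(v)e_l\Big|\le C(\delta+\sigma).\tag{11}$$

Regard the grid values as piecewise constant functions. Lemma 2 and (10) also show that $s/s_v\to1$ in measure and that $(\mu-\mu_v)/s_v$ is bounded in measure. By (8), $\mu_v$ is bounded in measure.

**Step 4: The limit.** Let $\bar\tau$ be the vector of medians of $\tau_v$ on $\Omega$. By Lemma 4, $\tau_v-\bar\tau\to\tau^\circ$ and $R_v\to R$ in measure. Both limits lie in $W^{1,2}(\Omega)$, and $\int_\Omega|\nabla\tau^\circ|^2\le C_0\bar K$.

Put $y_{v,i}=\mu_{v,i}/\max(1,e^{\bar\tau_i})$ and $\alpha_i=\lim\min(1,e^{\bar\tau_i})$. Take $\eta\in C_c^\infty(\mathbb R^d)$ and $\varphi\in C_b^2(\mathbb R)$. By (11), Lemma 4 applies to the bounded grid functions $\eta(\tau_v-\bar\tau)\varphi(y_{v,i})$. Taking $\varphi=\arctan$ and an exhausting sequence of cutoffs $\eta$ shows that $y_{v,i}$ converges in measure to a finite limit $y_i$. The discrete product rule and (11) then give
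$$\nabla[\eta(\tau^\circ)\varphi(y_i)]=\varphi(y_i)\nabla[\eta(\tau^\circ)]+\alpha_i\,\eta(\tau^\circ)\varphi'(y_i)\,e^{\tau_i^\circ}(RH)_i,\tag{12}$$
where $(RH)_i$ is the $i$-th row.

If $\bar\tau_i\to+\infty$, then $y_i=0$ and $\alpha_i=1$. This contradicts (12) for $\varphi=\arctan$. So $\bar\tau$ is bounded above, and $s(W)\to0$ in probability.

**Step 5: The Jacobian equation.** Put
$$Y=\log\gamma(W)-\log\gamma(\mu(W))-\sum_i\log\frac{s_i(W)}\sigma-\log\det H(W).$$
Then $\rho=Y-\frac12|\zeta|^2+|\mathbf r|^2/2\sigma^2+o(1)$ in $P$-probability. By Step 1, $|\zeta|^2-2Y$ converges in law to $\chi^2_d$. The variable $Y$ is independent of $\zeta$, and the characteristic function of $\chi^2_d$ has no zeros. Hence $Y\to0$ in probability.

This bounds $\sum_i\bar\tau_i$ from below, so we may assume that $\bar\tau$ converges. Then $\log(s/\sigma)\to\tau$ and $\mu\to z$ in probability. The limit $z$ has law $\gamma$, and (8) upgrades the convergence to $L^2(\gamma)$.

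The limit $Y\to0$ gives $\gamma(z)e^{\sum_i\tau_i}\det H=\gamma$. After rescaling $\eta$ and $\varphi$, equation (12) becomes (14) below. Lemma 3(a) now gives both parts of (2). ∎

### A.5 Proof of Proposition 3

**The texture.** Choose pairwise non-parallel unit vectors $\omega_j$ whose directions are dense in projective space. Choose weights $c_j>0$ with $\sum c_j^2<\infty$. For $d=2$ we make a specific choice. At each level $l\ge1$, take the angles $\pi(2i+1)2^{-l}$ for $0\le i<2^{l-1}$, each with weight $2^{-l}$.

With $E=\operatorname{diag}(1,\dots,d)$, put
$$\xi_k(y)=\lambda_k\sum_{j\le k}c_j\sin\frac{\omega_j\cdot y}{\lambda_k},\qquad G_k=G_0\exp(2\psi_0\xi_kE),$$
and write $o_{jk}=2\cos(\omega_j\cdot y/\lambda_k)$. By the Riemann–Lebesgue lemma, we can let $\lambda_k\to0$ so fast that

- $\xi_k\to0$ uniformly;
- $\nabla\xi_k$ is bounded in $L^2(\operatorname{supp}\psi_0)$;
- $o_{jk}\nabla\xi_k\rightharpoonup c_j\omega_j$ in $L^2(U)$ for each $j$.

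This proves claim 1.

**Compactness.** By Lemma 3(b,c), $R_k$ is bounded in $W^{1,2}_{\rm loc}$ and $e^{\tau_k}$ is bounded in $L^1_{\rm loc}$. So $z_k$ is bounded in $W^{1,1}_{\rm loc}$. The Jacobian equation bounds $\sum_i\tau_{k,i}$ in $L^1_{\rm loc}$. Together with the bound on $e^{\tau_k}$ and the Poincaré inequality, this bounds $\tau_k$ in $W^{1,2}_{\rm loc}$.

A subsequence of $(z_k,\tau_k,R_k)$ thus converges almost everywhere, with weak convergence of $\nabla\tau_k$ and $\nabla R_k$. All $z_k$ have law $\gamma$, so $z_k\to z$ in $L^2(\gamma)$. Equation (14) and the Jacobian equation pass to the limit, which is therefore a chart of $G_0$.

**The response to one frequency.** Let $\theta_k,\mathcal A_k$ be the forms of Lemma 3(b) for the $k$-th chart. On $U$,
$$\mathcal A_k=\operatorname{diag}(d\tau_k)+dR_k\,R_k^\top+R_k\big(dH_0\,H_0^{-1}+E\,d\xi_k\big)R_k^\top .$$
If $u_k$ is bounded in $W^{1,2}_{\rm loc}$, every weak limit of $o_{jk}\nabla u_k$ is parallel to $\omega_j$. To see this, integrate by parts in a direction orthogonal to $\omega_j$, and use the $L^2_{\rm loc}$-compactness of $u_k$.

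Along a subsequence, we therefore have $o_{jk}\mathcal A_k\rightharpoonup M_j\,(\omega_j\cdot dy)$ in $L^2(U)$ for every $j$, where
$$M_j=(\text{diagonal})+(\text{skew})+c_j\Sigma,\qquad\Sigma=RER^\top .$$
For different $j$, the functions $o_{jk}$ are asymptotically orthogonal against every integrable weight. Bessel's inequality gives $\sum_j\int_U|M_j|^2<\infty$.

Let $\mathbf n_j$ be the unit vector along $RH_0^{-1}\omega_j$, so that $\omega_j\cdot dy$ is a multiple of $\mathbf n_j\cdot\theta$. Multiply $\mathcal A_k\wedge\theta_k=0$ by $o_{jk}$ and pass to the limit. This shows that every row of $M_j$ is parallel to $\mathbf n_j$, so $M_j=v_j\mathbf n_j^\top$ for some vector $v_j$.

By Lemma 3(b), $\operatorname{tr}\mathcal A_k$ converges almost everywhere. It is bounded in $L^2(U)$, so it converges in $L^1(U)$. The Riemann–Lebesgue lemma then gives $\operatorname{tr}M_j=0$. At almost every point of $U$ we conclude that $\sum_j|v_j|^2<\infty$ and, for all $j$,
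$$v_j\cdot\mathbf n_j=0,\qquad2c_j\Sigma_{il}=(v_j)_i(\mathbf n_j)_l+(v_j)_l(\mathbf n_j)_i\quad(i\ne l).\tag{13}$$
Fix such a point. We show that $\Sigma$ is diagonal there.

**The case $d\ge3$.** Given $i\ne l$, pick a third index $r$ and a sequence of indices $j$ with $\mathbf n_j\to\pm e_r$. The linear map
$$v\mapsto\big(v\cdot\mathbf n,\ \text{off-diagonal part of }v\mathbf n^\top+\mathbf nv^\top\big)$$
is injective at $\mathbf n=\pm e_r$. By (13), $v_j/c_j$ stays bounded along the sequence. Dividing (13) by $c_j$ and passing to the limit gives $\Sigma_{il}=0$.

**The case $d=2$.** Here (13) gives
$$2c_j|\Sigma_{12}|=|v_j|\,\big|(\mathbf n_j)_1^2-(\mathbf n_j)_2^2\big|.$$
The matrix $RH_0^{-1}$ acts on directions as a bi-Lipschitz map. So every level contains an index $j$ for which $\mathbf n_j$ is within $Cc_j$ of $\pm(1,1)/\sqrt2$. For these infinitely many indices, $|v_j|\ge|\Sigma_{12}|/C'$. Square summability forces $\Sigma_{12}=0$.

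In both cases $RER^\top$ is diagonal. Since $E$ has distinct entries, $R$ is a signed permutation. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** The linear generator is regular, with $\kappa=0$. Let $h_i$ be the column lengths. Take $s_i=\sigma/h_i$, $\mu_i=\sqrt{1-s_i^2}\,w_i$ and $f(z)=M\operatorname{diag}(\sqrt{1-s_i^2})\,z$. This model has loss $d/2+\sum_i\log(h_i/\sigma)=\mathcal L^0$.

Proposition 2 therefore applies with $\bar K=0$. Every limit chart has constant $\tau$, and constant $R$ by Lemma 3(b). So $z$ is affine and preserves $\gamma$, which gives $z=Vw$ with $V$ orthogonal. By (2), $VG^{-1}V^\top$ is diagonal, so $V$ is a signed permutation. The last claim is Theorem 1. ∎

**Corollary 2.** Apply Theorem 1 with accuracy $\varepsilon/(2n_0)$, once to the identity and once to $T$. Generate both samples from the same factors. They coincide with probability at least $1-\varepsilon$. ∎

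### A.7 Auxiliary Statements

**Lemma 1 (Gaussian mass on the manifold).** *For regular $g$ there are a bounded Lipschitz function $\kappa$ and a bounded normal field $\mathbf h$ such that, for small $\sigma$:*

*(a) $I_\sigma(x)\le1+C\sigma^3$ for all $x$.*

*(b) $I_\sigma(g(v)+\sigma^2\mathbf h(v))\ge1-C\sigma^3$ for $|v|\le\ell-1$.*

*(c) $\int_{|w|\le\ell}e^{|g(w)-x|^2/4\sigma^2}k_\sigma(w,x)\,dw\le C$ for all $x$.*

*(d) Suppose $I_\sigma(x_\sigma)\to1$. Under $k_\sigma(\cdot,x_\sigma)$, the normal component of $(x_\sigma-g(w))/\sigma$ tends to $0$ in measure, and the squared length of this vector tends in law to $\chi^2_d$.*

*Proof.* Suppose $x$ is farther than $\sqrt\sigma$ from $g(\{|w|\le\ell\})$. Then the integrals in (a) and (c) are negligible.

Otherwise, minimize $|g(v)-x|$ over $|v|\le2\ell$. By (1), the minimizer is interior. Thus $x=g(v)+\nu$, with $\nu$ normal and $|\nu|\le\sqrt\sigma$. For any such decomposition and a small fixed $r_0<1$, condition (1) makes the contribution of $|w-v|>r_0$ negligible.

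On $|w-v|\le r_0$ substitute $w=v+\sigma u$. Then
$$-\frac{|g(w)-x|^2}{2\sigma^2}=-\frac{|\nu|^2}{2\sigma^2}-\frac{|g(w)-g(v)|^2}{2\sigma^2}+\frac{\nu\cdot(g(w)-g(v))}{\sigma^2}.$$
The middle term is at most $-c|u|^2$. The last term is $O(|\nu||u|^2)$, and equals $\frac12\nu\cdot D^2g(v)[u,u]+O(\sigma|\nu||u|^3)$.

Expand around the Gaussian $\mathcal N(0,G(v)^{-1})$ in $u$. The terms of order $\sigma$ are odd and integrate to zero. Without the factor $e^{-\sigma^2\kappa}$ and the restriction $|w|\le\ell$, the local integral is
$$e^{-|\nu|^2/2\sigma^2}\big(1+\nu\cdot\mathbf h(v)+\sigma^2\kappa_0(v)+O(\sigma^3+\sigma|\nu|+|\nu|^2)\big).$$
Here $\mathbf h$ is the normal part of $\frac12\sum_{ij}(G^{-1})_{ij}\partial_{ij}g$, and $\kappa_0$ is bounded and Lipschitz.

Set $\kappa=\kappa_0+\frac12|\mathbf h|^2$ and $\nu'=\nu-\sigma^2\mathbf h(v)$. With the factor $e^{-\sigma^2\kappa}$ restored, the local integral is
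$$\exp\big(-|\nu'|^2/2\sigma^2+O(\sigma^3+\sigma|\nu'|+|\nu'|^2)\big)\le\exp\big(C\sigma^3-|\nu'|^2/4\sigma^2\big).$$
This gives (a), and $\nu'=0$ gives (b). The same Gaussian domination gives (c). In (d), the bound forces $\nu/\sigma\to0$. The law of $u$ then approaches $\mathcal N(0,G(v)^{-1})$ in total variation, which gives both claims. ∎

**Lemma 2 (Local rigidity).** *Let $B\subset\mathbb R^d$ be a ball. For $x\in B$, let $a_x^2$ be the density of $\mathcal N(\mu(x),\operatorname{diag}s(x)^2)$, and let $b_x(z)^2=\pi(z)e^{x\cdot F(z)-|x|^2/2}$ with $\pi\ge0$. All maps are merely measurable, and $a_x,b_x\ge0$. Put $\delta^2=\int_B\|a_x-b_x\|_2^2\,dx$. Then there are $\mu_0$, $s_0$ and $R\in O(d)$ with*
$$\int_B\min\Big\{1,\ \Big|\log\frac{s(x)}{s_0}\Big|^2+\Big|\frac{\mu(x)-\mu_0}{s_0}-Rx\Big|^2\Big\}dx\le C(B)\,\delta^2,$$
*where quotients and logarithms are coordinatewise.*

*Proof.* We may assume that $\delta$ is small. Put $e(x)=\|a_x-b_x\|_2$. Choose $x_0$ in the concentric ball of half the radius with $e(x_0)\le C\delta$. Translations of $x$ and coordinatewise affine changes of $z$ preserve the form of the hypotheses. So assume $x_0=0$, $\mu(0)=0$ and $s(0)=1$.

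Call $x$ *good* if $e(x)$ and $e(x/2)$ are below a small constant. The other points have measure $O(\delta^2)$. We have the identity
$$\langle b_x,b_0\rangle=e^{-|x|^2/8}\|b_{x/2}\|_2^2 .$$
For good $x$ it gives a positive lower bound on
$$\langle a_x,a_0\rangle=\prod_i\Big(\frac{2s_i}{1+s_i^2}\Big)^{1/2}e^{-\mu_i^2/4(1+s_i^2)}.$$
So $\mu$ and $\log s$ are uniformly bounded at good points.

Choose good points $x_1,\dots,x_d$ with $e(x_j)\le C\delta$ that form a uniformly nondegenerate simplex with $x_0$. Write a good $x$ as an affine combination $\sum_{j=0}^d t_jx_j$, and put $p_x=\log a_x^2+|x|^2/2$. For $z\in[-1,1]^d$ we claim
$$\Big|p_x-\sum_jt_jp_{x_j}\Big|\le C\Big(|a_x-b_x|+\sum_j|a_{x_j}-b_{x_j}|\Big).$$
On this cube the $a$'s are bounded below and the left side is bounded. So only small right sides matter. For those, the claim holds because $\log b_x^2+|x|^2/2$ is affine in $x$.

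The expression on the left is a quadratic polynomial in $z$, so its coefficients are $O(e(x)+\delta)$. Up to errors of that size, at good points,
$$s_i^{-2}=1+(Lx)_i,\qquad\frac{\mu_i}{s_i^2}=(Ax)_i,\qquad\sum_i\Big(\frac{\mu_i^2}{s_i^2}+2\log s_i\Big)=|x|^2+c\cdot x,$$
where $(A,L,c)$ lies in a fixed compact set. Take a fixed small ball $B'$ around $0$ on which $|Lx|\le\frac12$ for all such $L$. The function
$$\Psi_{A,L,c}(x)=\sum_i\Big[\frac{(Ax)_i^2}{1+(Lx)_i}-\log\big(1+(Lx)_i\big)\Big]-|x|^2-c\cdot x$$
is bounded on $B'$ and is $O(e(x)+\delta)$ at good points. Hence $\|\Psi\|_{L^2(B')}\le C\delta$.

Suppose $\Psi\equiv0$, and differentiate along a ray $x=tv$. If $(Lv)_i\ne0$, the logarithms contribute a nonzero residue at $t=-1/(Lv)_i$. The derivative of a rational function has no residues, so this is impossible. Thus $L=0$, and then $c=0$ and $A\in O(d)$.

At a zero $(R,0,0)$, the derivative of $\Psi$ in the direction $(A',L',c')$ is
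$$2\,Rx\cdot A'x-\sum_i(Rx)_i^2(L'x)_i-\sum_i(L'x)_i-c'\cdot x .$$
In the variables $\xi=Rx$, the monomials $\xi_i^2\xi_j$ are distinct. So the derivative vanishes only if $L'=0$, $c'=0$ and $A'$ is tangent to $O(d)$.

By compactness, the distance from $(A,L,c)$ to the zero set is at most $C\|\Psi\|_{L^2(B')}\le C\delta$. Hence $s=1+O(e+\delta)$ and $\mu=Rx+O(e+\delta)$ at all good points. Integrating proves the lemma. ∎

**Lemma 3 (Calculus of charts).** *Let $G$ be smooth with $\Gamma^{-1}I\le G\le\Gamma I$. Let $z$ be a representation, and let $\tau,R\in W^{1,2}_{\rm loc}$ with $R$ orthogonal.*

*(a) We have $z\in W^{1,1}_{\rm loc}$ with $Dz=\operatorname{diag}(e^\tau)RH$ if and only if*
$$\nabla[\eta(\tau)\varphi(z_i)]=\varphi(z_i)\nabla[\eta(\tau)]+\eta(\tau)\varphi'(z_i)e^{\tau_i}(RH)_i\tag{14}$$
*for all $i$, all $\eta\in C_c^\infty(\mathbb R^d)$ and all $\varphi\in C_b^2(\mathbb R)$.*

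*(b) For a chart, define the 1-forms $\theta=RH\,dw$ and*
$$\mathcal A=\operatorname{diag}(d\tau)+dR\,R^\top+R\,dH\,H^{-1}R^\top.$$
*Then, almost everywhere,*
$$\mathcal A\wedge\theta=0,\qquad\operatorname{tr}\mathcal A=\sum_iz_ie^{\tau_i}\theta_i-w\cdot dw,\qquad|\nabla R|\le C(d,\Gamma)(|\nabla\tau|+|\nabla G|).$$

*(c) For a chart and cubes $\Omega\Subset\Omega'$,*
$$\int_\Omega e^{\tau_i}\le C(d,\Gamma,\Omega,\Omega')\big(1+\|\nabla\tau\|_{L^2(\Omega')}+\|\nabla G\|_{L^2(\Omega')}\big).$$

*Proof.* (a) One direction is the chain rule. For the other, let $V=H^{-1}R^\top e_i$ and let $\vartheta\ge0$ be a smooth cutoff. Testing (14) against $\vartheta V$ gives
$$\int\vartheta\,\eta(\tau)\varphi'(z_i)e^{\tau_i}=-\int\varphi(z_i)\big(\eta(\tau)\operatorname{div}(\vartheta V)+\vartheta\,V\cdot\nabla[\eta(\tau)]\big).$$
Let $\varphi\to\mathrm{id}$ locally in $C^1$, with $\varphi(0)=0$ and $0\le\varphi'\le1$. Let $\eta\to1$, with $0\le\eta\le1$ and $\sup|\nabla\eta|\to0$. Fatou's lemma gives
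$$\int\vartheta e^{\tau_i}\le\|z_i\|_{L^2(\operatorname{supp}\vartheta)}\,\|\operatorname{div}(\vartheta V)\|_{L^2}.\tag{15}$$
The same limit in (14) now proves (a) by dominated convergence.

(b) For bounded $u,v\in W^{1,2}_{\rm loc}$, mollification gives $d(u\,dv)=du\wedge dv$ in distributions. Take $u=\eta(\tau)$ and $v=\tilde\eta(\tau)\arctan z_i$, where $\tilde\eta\in C_c^\infty$ equals $1$ near $\operatorname{supp}\eta$. By (14),
$$u\,dv=\eta(\tau)e^{\tau_i}(1+z_i^2)^{-1}\theta_i.$$
The scalar coefficient can be differentiated by (14) as well. Subtracting $du\wedge dv$ leaves
$$\eta(\tau)e^{\tau_i}(1+z_i^2)^{-1}(d\theta_i+d\tau_i\wedge\theta_i)=0.$$
Since $\eta$ is arbitrary, this is $\mathcal A\wedge\theta=0$.

The map $\mathcal B\mapsto\mathcal B\wedge\theta$ is injective on skew matrices of 1-forms. Indeed, a 3-tensor that is skew in its first two indices and symmetric in its last two must vanish. Applying this to $dR\,R^\top$ bounds $\nabla R$. The trace formula is the derivative of the Jacobian equation
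$$\sum_i\tau_i+\log\det H=\tfrac12|z|^2-\tfrac12|w|^2 .$$

(c) Combine (15) with the bound on $\nabla R$ and with $\mathbb Ez_i^2=1$. ∎

**Lemma 4 (Grid compactness).** *Let $u_\sigma$ be real functions on a cube $\Omega$ that are constant on the cells of a grid of mesh $\sigma$. Mark $O(\sigma^{2-d})$ edges between adjacent cells as bad. Let $D_\sigma u_\sigma$ be the vector of difference quotients, set to zero on bad edges, and suppose it is bounded in $L^2$. Then along a subsequence, $u_\sigma$ minus its median converges in measure to some $u\in W^{1,2}(\Omega)$, and $D_\sigma u_\sigma\rightharpoonup\nabla u$.*

*Proof.* Subtract the median and truncate at $\pm t$, for $t\in\mathbb N$. The bad edges contribute $O(t\sigma)$ to the total variation. The truncations are thus bounded in $BV$, and they converge in $L^1$ to functions $u^t$ along a diagonal subsequence. The gradient $\nabla u^t$ is the weak limit of their good difference quotients. Its $L^2$ norm is therefore bounded independently of $t$.

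Since $0$ is a median of $u^t$, the Poincaré inequality bounds $u^t$ in $L^2$. Hence $\limsup_\sigma|\{|u_\sigma|>t\}|\le C/t^2$. This gives convergence in measure to $u=\lim_t u^t$. By Cauchy–Schwarz, truncation changes $D_\sigma u_\sigma$ by at most $O(1/t)$ in $L^1$ in the limit. This identifies the weak limit as $\nabla u$. ∎

**Lemma 5 (Writing a metric into the walls).** *Let $O$ be a smooth field of symmetric matrices. Suppose $O$ and $\psi_0$ have compact support in $\Phi^{-1}(\mathcal W_{2a})$. There is a smooth diagonal field $D\ge0$, bounded with all its derivatives, with the following property. For every smooth symmetric field $X$ supported in $\operatorname{supp}\psi_0$ with $\|X\|\le1$, there is a smooth map $m:\mathbb R^d\to\mathbb R^{d(3d^2+12d+1)}$ with bounded derivatives such that*
$$Dm^\top Dm=O+X+D,\qquad|m|\le\varepsilon/2,\qquad m=0\ \text{ off }\Phi^{-1}(\mathcal W_{3a}).$$

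*Proof.* Choose smooth functions $0\le\psi_i\le1$, compactly supported in $\{\Phi(y)_i\in J_{2a}\}$ for $i=1,\dots,d$, whose sum is $1$ on $\operatorname{supp}O\cup\operatorname{supp}\psi_0$. Let $(-b,b)^d$ contain their supports, and fix $L>1+\sup\|O\|$.

For each $i$, extend $\psi_i(O+X)+LI$ from $[-2b,2b]^d$ periodically. Nash's theorem states that a smooth compact Riemannian $d$-manifold has a smooth isometric embedding in $\mathbb R^{k}$, where $k=d(3d+11)/2$. Applied to the torus, it gives a periodic map with this metric. Compose it with
$$x\mapsto\frac r{\sqrt k}\Big(\cos\frac{\sqrt kx_j}r,\ \sin\frac{\sqrt kx_j}r\Big)_{j\le k},\qquad r=\frac\varepsilon{4d}.$$
This preserves the metric and gives a map $u$ into the sphere of radius $r$ in $\mathbb R^{2k}$.

For a smooth function $\alpha$ of a single coordinate $y_l$, the map $(\cos\alpha\cdot u,\ r\sin\alpha)$ again takes values in a sphere of radius $r$. Its metric is
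$$\cos^2\alpha\;Du^\top Du+r^2(\alpha')^2\,e_le_l^\top .$$
So this operation multiplies the metric by a cutoff and adds only a diagonal term.

Apply it once for each $l=1,\dots,d$, with $\alpha=0$ on $[-b,b]$ and $\alpha=\pi/2$ for $|y_l|\ge2b$. This removes the periodic copies of $\psi_i(O+X)$. Apply it once more in the coordinate $y_i$, with $\alpha=0$ where $\Phi(y)_i\in J_{2a}$ and $\alpha=\pi/2$ where $\Phi(y)_i\notin J_{3a}$. Finally subtract the constant $(0,r)$.

The resulting map $m^{(i)}$ has $2k+d+1$ components and norm at most $2r$. It vanishes where $\Phi(y)_i\notin J_{3a}$. Its metric is $\psi_i(O+X)+D_i$, where $D_i\ge0$ is diagonal and independent of $X$. Take $m=(m^{(1)},\dots,m^{(d)})$ and $D=\sum_iD_i$. ∎
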